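\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\mini}{minimize}

\title{Sharp limits on the convergence order of a stabilized sequential quadratic
semidefinite programming method with convex subproblems}
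\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamakawa proved quadratic convergence of a stabilized sequential quadratic semidefinite
programming (SQSDP) method under the strict Robinson constraint qualification, the second-order
sufficient condition, and Lipschitz continuity of second derivatives. That result uses
asymptotically exact Hessians, so the subproblems may be nonconvex. We determine how much of the
rate survives when the Hessian approximations must be positive semidefinite and bounded. Let the
stabilization parameter be the $\theta$-th power of the KKT residual, where $\theta=1$ is the
original method. First, there are regular problems on which no choice of the matrices gives an
R-order above $\sqrt{1+\theta}$, unless the method starts at the solution. Second, for
$0<\theta\le3$ this order is attained on every problem that satisfies the above assumptions and has
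a nonzero multiplier. The construction shifts a given nearby initial point and computes the matrices
from an auxiliary exact-Hessian subproblem. Third, for $\theta>3$, any rule that computes the
matrices from derivatives of order at most two at the iterates converges at best linearly on almost
every member of a family of $2\times2$ problems. In this setting, the best order that can be
guaranteed for $\theta=1$ is $\sqrt2$, and quadratic convergence can be guaranteed only for
$\theta=3$.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the nonlinear semidefinite programming (NSDP) problem
\begin{equation}\label{NSDP}
\mini_{x\in\R^n}\ f(x)\quad\text{subject to}\quad g(x)=0,\ \ X(x)\succeq O,
\end{equation}
with twice continuously differentiable data $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$, and
$X\colon\R^n\to\S^d$. Here $\S^d$ is the space of real symmetric matrices of order $d$, and
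$\S^d_+$ is its positive semidefinite cone.

Sequential quadratic semidefinite programming (SQSDP) methods \cite{CoRa04} extend sequential
quadratic programming (SQP) to \eqref{NSDP}. Their stabilized versions add a proximal term in the
multipliers, weighted by a parameter $\sigma_k$, as is done for nonlinear programs in
\cite{FeSo10,Ha99,Wr98}. Yamakawa \cite{Ya22} took $\sigma_k$ to be the Karush--Kuhn--Tucker (KKT)
residual and proved superlinear and quadratic convergence under the strict Robinson constraint
qualification (SRCQ) and the second-order sufficient condition (SOSC). Local results have since been
obtained in Banach spaces \cite{Ya26} and for piecewise linear-quadratic composite problems
\cite{HaSa26}.

The analysis in \cite{Ya22} requires the matrix $H_k$ of the subproblem to approach the Hessian of
the Lagrangian. Since the SOSC contains a curvature term of the cone, this Hessian can be negative
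definite even on the critical cone, and the subproblem is then nonconvex. In contrast, the globally
convergent stabilized methods \cite{OkYaFu22,YaOk22} use convex subproblems, which standard solvers
can handle. For nonlinear programs, a stabilized SQP method can be convexified without losing
superlinear convergence \cite{GiKuRo17}. For conic problems there is an obstacle. Diehl, Jarre, and
Vogelbusch \cite{DiJaVo06} gave a regular example on which the \emph{unstabilized} method is no
faster than linear for any bounded sequence of positive semidefinite matrices. Fu and Chen
\cite{FuCh20} remove the curvature term by reformulating the constraint. To our knowledge, the rates
that are possible for the stabilized iteration itself with $H_k\succeq O$ have not been determined.

Our aim is to find these rates. We let $\sigma_k$ be the $\theta$-th power of the KKT residual,
where $\theta>0$. The method of \cite{Ya22} has $\theta=1$, and a power $3/2$ appears in
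\cite{YaOk22}. We prove the following.
\begin{enumerate}
\item There are problems satisfying all assumptions of \cite{Ya22} on which the R-order is at most
$\sqrt{1+\theta}$ for all choices of $H_k\succeq O$, bounded or not, and all initial points other
than the solution (Theorem~\ref{th:barrier}).
\item Consider a locally strongly concave objective and an affine matrix constraint, with strict
complementarity, a nontrivial critical cone, and the assumptions of \cite{Ya22}. With bounded
$H_k\succeq O$, convergence is either of R-order at least $\sqrt{1+\theta}$ or at best linear.
Nothing in between occurs (Theorem~\ref{th:gap}).
\item Let $\theta>3$. On almost every member of an explicit family with $n=d=2$, any Borel rule
that computes bounded $H_k\succeq O$ from derivatives of order at most two at the iterates converges
at best linearly. The family can be chosen so that the linear factor is arbitrarily close to one
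(Theorem~\ref{th:collapse}).
\item Let $\theta\le3$. Under the assumptions of \cite{Ya22} and with a nonzero multiplier, one such
rule attains the Q-order $\sqrt{1+\theta}$ with $I\preceq H_k\preceq MI$, after shifting a given
initial point near the solution (Theorem~\ref{th:attain}). With a fixed bound $M$, some control of
the initial point is necessary (Theorem~\ref{th:gap}(ii)).
\end{enumerate}
In this sense, the best order that bounded positive semidefinite matrices can guarantee is
\[
\sqrt{1+\theta}\quad\text{for }0<\theta\le3,\qquad\qquad 1\quad\text{for }\theta>3 .
\]
The fourth result also shows that the obstacle of \cite{DiJaVo06} can be overcome by stabilization.
This is a benefit of stabilization on regular problems, where the unstabilized method with exact
Hessians is already fast \cite{MoMoSa19}. The rule in that result solves an auxiliary exact-Hessian
subproblem. Its role is to show that the lower bounds are sharp, and we do not propose it as a
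cheaper algorithm.

Section~\ref{sec:pre} collects the known facts that we use, and Section~\ref{sec:method} describes
the method. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives the
matching construction. Section~\ref{sec:conclusion} discusses what is left open.

We use Euclidean and Frobenius inner products and norms, except that $\|\cdot\|_2$ is the operator
norm and a primal-dual pair $v=(x,\lambda)$ has the norm $\|v\|:=\|x\|+\|\lambda\|$. The closed ball
with center $v$ and radius $r$ is $B(v,r)$. The projection onto a closed convex set $S$ is
$\mathcal P_S$, and its tangent cone at $s$ is $\mathcal T_S(s)$. A star on a linear operator
denotes its adjoint.

\section{Preliminaries}\label{sec:pre}

\subsection{Optimality conditions for NSDP}
Put $\Y:=\R^m\times\S^d$, $G:=(g,X)$, $\K:=\{0\}\times\S^d_+$, and $\K^*:=\R^m\times\S^d_+$. For
$v=(x,\lambda)$ with $\lambda=(y,Z)\in\Y$, the Lagrangian is $L(v):=f(x)-\ip{\lambda}{G(x)}$. The
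residual used in \cite{Ya22} is
\[
\rho(v):=\|\nabla_xL(v)\|+\|g(x)\|+\|X(x)-\mathcal P_{\S^d_+}(X(x)-Z)\| .
\]
Its zeros are the KKT points. Since the projection is nonexpansive,
\begin{equation}\label{eq:res}
\rho(x,\lambda)\le\|\nabla_xL(x,\lambda)\|+3\|G(x)-S\|
\quad\text{whenever}\quad \K\ni S\perp\lambda\in\K^* .
\end{equation}
We fix a KKT point $v^*=(x^*,\lambda^*)$ with $\lambda^*=(y^*,Z^*)$, and write $\A:=X'(x^*)$ and
$W:=\nabla^2_{xx}L(v^*)$. The critical cone $C$ and the curvature matrix $\cH\in\S^n$ are given by
\begin{align*}
C&:=\{u\in\R^n;\ \ip{\nabla f(x^*)}{u}=0,\ G'(x^*)u\in\mathcal T_\K(G(x^*))\},\\
\ip{\cH u}{u'}&:=2\ip{Z^*}{(\A u)X(x^*)^\dagger(\A u')},
\end{align*}
where $\dagger$ is the Moore--Penrose inverse. The assumptions of \cite{Ya22} are as follows.
\begin{description}
\item[(A1)] (SRCQ) $G'(x^*)\R^n+\big(\mathcal T_\K(G(x^*))\cap(\lambda^*)^\perp\big)=\Y$.
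\item[(A2)] (SOSC) $\ip{(W+\cH)u}{u}>0$ for all $u\in C\setminus\{0\}$.
\item[(A3)] The second derivatives of $f$ and $G$ are Lipschitz continuous near $x^*$.
\end{description}
We use four known consequences of (A1) and (A2).

\begin{proposition}\label{pro:known}
Suppose that {\rm(A1)} and {\rm(A2)} hold.
\begin{description}
\item[\rm(a)] There is $b\ge1$ such that $b^{-1}\|v-v^*\|\le\rho(v)\le b\|v-v^*\|$ for all $v$ near
$v^*$.
\item[\rm(b)] The only Lagrange multiplier at $x^*$ is $\lambda^*$.
\item[\rm(c)] For $x$ near $x^*$ there is $\xi^\circ(x)$ with $G(x)+G'(x)\xi^\circ(x)\in\K$, and
$\xi^\circ(x)\to0$ as $x\to x^*$.
\item[\rm(d)] There is $R>0$ such that $\ip{\nabla f(x^*)}{\xi}+\frac12\ip{W\xi}{\xi}>0$ whenever
$0<\|\xi\|\le R$ and $G(x^*)+G'(x^*)\xi\in\K$.
\end{description}
\end{proposition}
Item (a) is \cite[Theorem~1 and Lemma~2]{Ya22}; see also \cite{DiSuZh17}. Items (b)--(d) are
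standard \cite{BoSh00}. In particular, (c) is Robinson's stability theorem, and (d) is the
sufficiency of the SOSC applied to the quadratic model at $v^*$.

\subsection{Rates of convergence}
For a sequence $v_k=(x_k,\lambda_k)$ we write
\[
u_k:=x_k-x^*,\qquad \delta_k:=\|u_k\|,\qquad e_k:=\|v_k-v^*\| .
\]
Let $a_k\ge0$ tend to zero. Its \emph{R-order} is the supremum of all $p\ge1$ such that
$a_k\le\exp(-p^k)$ for all large $k$. It has \emph{exact Q-order} $p$ if $a_{k+1}/a_k^p$ stays
between two positive constants. If $\limsup_k a_k^{1/k}\ge\kappa>0$, the convergence is at best
linear, with factor at least $\kappa$.

Throughout the paper, $\theta>0$ and
\[
q:=\sqrt{1+\theta}.
\]
The substitution $a_k\mapsto c^{1/\theta}a_k$ removes the constant from the recurrence
$a_{k+2}=c\,a_k^{1+\theta}$. Taking logarithms then gives two implications, in which each inequality
is meant for all large $k$ and $c,c'$ are positive constants:
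\begin{align}
a_{k+2}\ge c\,a_k^{1+\theta}>0\quad&\Longrightarrow\quad a_k\ge\exp(-c'q^k),\label{eq:rec1}\\
a_{k+2}\le c\,a_k^{1+\theta}\quad&\Longrightarrow\quad a_k\le\exp(-c'q^k).\label{eq:rec2}
\end{align}

\section{Stabilized SQSDP method with convex subproblems}\label{sec:method}
For $x\in\R^n$, $\lambda\in\Y$, $H\in\S^n$, and $\sigma>0$, the stabilized subproblem is
\[
{\rm P}(x,\lambda,H,\sigma)\qquad
\begin{aligned}
&\mini_{(\xi,\zeta)\in\R^n\times\Y}&&
\ip{\nabla f(x)}{\xi}+\tfrac12\ip{H\xi}{\xi}+\tfrac\sigma2\|\zeta\|^2\\
&\text{subject to}&&G(x)+G'(x)\xi+\sigma(\zeta-\lambda)\in\K .
\end{aligned}
\]
Its constraint map is surjective, so every local solution has a multiplier. Stationarity in $\zeta$
shows that this multiplier is $\zeta$ itself. The KKT conditions are therefore
\begin{equation}\label{eq:KKT}
\begin{gathered}
H\xi+\nabla f(x)-G'(x)^*\zeta=0,\\
\K\ni G(x)+G'(x)\xi+\sigma(\zeta-\lambda)\perp\zeta\in\K^* .
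\end{gathered}
\end{equation}
If $H\succeq O$, they characterize the solutions. If $H\succ O$, there is exactly one solution. Our
lower bounds concern problems with $m=0$. In that case the feasible set has interior points, so the
subproblem is convex if and only if $H\succeq O$.

\begin{algo}[Stabilized SQSDP method with exponent $\theta$]\label{alg:main}\leavevmode
\begin{description}
\item[Step 0.] Choose $v_0=(x_0,\lambda_0)$ and set $k:=0$.
\item[Step 1.] If $\rho(v_k)=0$, stop. Otherwise set $\sigma_k:=\rho(v_k)^\theta$ and choose
$H_k\in\S^n$.
\item[Step 2.] Find a solution $(\xi_k,\zeta_k)$ of ${\rm P}(x_k,\lambda_k,H_k,\sigma_k)$.
\item[Step 3.] Set $v_{k+1}:=(x_k+\xi_k,\zeta_k)$, increase $k$ by one, and return to Step~1.
\end{description}
\end{algo}

For $\theta=1$ this is the iteration of \cite{Ya22}. If the algorithm stops, we repeat its last
point forever and put $\sigma_k:=0$ and $H_k:=O$. Then \eqref{eq:KKT} holds at every step.

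\begin{definition}
A \emph{convex run} is a sequence $\{v_k\}$ generated by Algorithm~\ref{alg:main} with
$H_k\succeq O$ for all $k$. It has \emph{bounded matrices} if $\sup_k\|H_k\|_2<\infty$.
\end{definition}

The matrices of a convex run may be chosen with full knowledge of the problem and its solution. One
of our theorems restricts this knowledge, as follows.

\begin{definition}
Let $J(x)$ be the list of the values and the first and second derivatives of $f$ and $G$ at $x$. A
\emph{second-order method} consists of a point $x_{-1}$ and Borel maps $\Psi_0,\Psi_1,\dots$. On a
given problem it generates $v_k=(x_k,\lambda_k):=\Psi_k(J(x_{-1}),\dots,J(x_{k-1}))$ for $k\ge0$.
\end{definition}

\begin{remark}
Algorithm~\ref{alg:main} is a second-order method if $v_0$ is a Borel function of $J(x_{-1})$, and
$H_k$ and the solution selected in Step~2 are Borel functions of $J(x_{-1}),\dots,J(x_k)$. This
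covers eigenvalue modifications of the Hessian, quasi-Newton updates, and rules with unlimited
memory and computation.
\end{remark}

\section{Lower bounds for Algorithm~\ref{alg:main}}\label{sec:lower}
The hard problems in this section satisfy (A1)--(A3) and the following condition.
\begin{description}
\item[(B)] $m=0$, the map $X$ is affine, $\nabla^2f(x^*)\prec O$, and $X(x^*)+Z^*\succ O$.
\end{description}
Thus $\lambda=Z$ and $W=\nabla^2f(x^*)$. The idea of defeating convex subproblems by a concave
objective on a curved convex set comes from \cite{DiJaVo06}.

In the proofs, $c$ denotes positive constants that may change from line to line. They remain valid
when the radius $r$ is reduced. For a single step from $v_k$ to $v_{k+1}$, we often drop the index
$k$ and replace $k+1$ by $+$.

\subsection{The order is at most $\sqrt{1+\theta}$}
We first show that a convex step passes the primal error on to the next primal-dual iterate.

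\begin{lemma}\label{lem:transfer}
Suppose that {\rm(A1)}, {\rm(A2)}, and {\rm(B)} hold. There are $r,c>0$ such that every convex run
satisfies $\delta_k\le c\,e_{k+1}$ whenever $v_k,v_{k+1}\in B(v^*,r)$.
\end{lemma}

\begin{proof}
The first line of \eqref{eq:KKT} gives
\begin{equation}\label{eq:gradplus}
\nabla_xL(v_+)=\nabla f(x_+)-\nabla f(x)-H\xi .
\end{equation}
Since $f$ is strongly concave near $x^*$ and $H\succeq O$, we have
$\ip{\nabla_xL(v_+)}{\xi}\le-c^{-1}\|\xi\|^2$. Hence $\|\xi\|\le c\rho(v_+)\le c\,e_+$ by
Proposition~\ref{pro:known}(a). Finally, $\delta\le\delta_++\|\xi\|$.
\end{proof}

\begin{theorem}\label{th:barrier}
Suppose that {\rm(A1)}, {\rm(A2)}, and {\rm(B)} hold and that $X(x^*)=O$. There are $r,c>0$ such
that every convex run satisfies
\begin{equation}\label{eq:twostep}
e_{k+2}\ge c\,e_k^{1+\theta}\quad\text{whenever }v_k,v_{k+1},v_{k+2}\in B(v^*,r).
\end{equation}
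If a convex run converges to $v^*$ without reaching it, then both $\{e_k\}$ and $\{\delta_k\}$ have
R-order at most $\sqrt{1+\theta}$. If $f$ is strictly concave on $\R^n$, then no convex run with
$v_0\ne v^*$ reaches $v^*$.
\end{theorem}

\begin{proof}
Let $j\in\{k,k+1\}$. We have $Z^*\succ O$, so $Z_{j+1}\succ O$ for small $r$. Complementarity in
\eqref{eq:KKT} then gives
\begin{equation}\label{eq:vertex}
\sigma_j(Z_j-Z_{j+1})=X(x_{j+1})=\A u_{j+1}.
\end{equation}
By Proposition~\ref{pro:known}(a), this implies
\begin{equation}\label{eq:vertex2}
e_j^\theta\,\|Z_j-Z_{j+1}\|\le c\,\delta_{j+1}.
\end{equation}
Lemma~\ref{lem:transfer} yields
$e_j\le\delta_j+e_{j+1}+\|Z_j-Z_{j+1}\|\le c\,e_{j+1}+\|Z_j-Z_{j+1}\|$. One of the last two terms is
at least $e_j/2$. In either case, $e_j^{1+\theta}\le c(e_{j+1}^{1+\theta}+\delta_{j+1})$. Using this
for both values of $j$, and then Lemma~\ref{lem:transfer} again, we obtain
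\[
e_k^{1+\theta}\le c\,(e_{k+2}^{1+\theta}+\delta_{k+2}+\delta_{k+1})\le c\,e_{k+2}.
\]
This proves \eqref{eq:twostep}.

Let the run converge to $v^*$ without reaching it. By \eqref{eq:rec1}, $e_k\ge\exp(-c'q^k)$ for
large $k$, so $\{e_k\}$ has R-order at most $q$. Put $z_j:=\|Z_j-Z^*\|$. Convexity of
$t\mapsto t^{1+\theta}$ and \eqref{eq:vertex2} give, for large $j$,
\[
z_j^{1+\theta}-z_{j+1}^{1+\theta}\le(1+\theta)z_j^\theta(z_j-z_{j+1})\le c\,\delta_{j+1}.
\]
Hence $z_k^{1+\theta}\le c\sum_{j>k}\delta_j$. If $\{\delta_k\}$ had R-order above $q$, so would
$\{z_k\}$ and $\{e_k\}$, which is impossible.

Finally, let $f$ be strictly concave, and suppose that $v_{k+1}=v^*\ne v_k$. Then $\sigma_k>0$, and
\eqref{eq:vertex} holds for $j=k$, so $Z_k=Z^*$. By \eqref{eq:gradplus},
$\ip{\nabla f(x_{k+1})-\nabla f(x_k)}{\xi_k}\ge0$, which forces $\xi_k=0$. Thus $v_k=v^*$, a
contradiction.
\end{proof}

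\begin{example}
Identify $\R^n$ with $\S^d$, and minimize the strictly concave function $-\tr\exp(-X)$ subject to
$X\succeq O$. The solution is $O$, with $Z^*=I$, $W=-I$, $\A=I$, and $C=\{0\}$. Hence (A1)--(A3) and
all hypotheses of Theorem~\ref{th:barrier} hold. For the method of \cite{Ya22}, no choice of
$H_k\succeq O$ and $v_0\ne v^*$ gives an R-order above $\sqrt2$ on this problem.
\end{example}

\subsection{A gap between linear convergence and the order $\sqrt{1+\theta}$}
Let (A1)--(A3) and (B) hold. After an orthogonal change of basis, we have $X(x^*)=\diag(D,O)$ and
$Z^*=\diag(O,\Lambda)$ with $D,\Lambda\succ O$. We index the two blocks by $\alpha$ and $\gamma$.
Since $\ip{\nabla f(x^*)}{u}=\ip{\Lambda}{(\A u)_{\gamma\gamma}}$, the definitions of $C$ and $\cH$
become
\begin{equation}\label{eq:CH}
C=\{u;\ (\A u)_{\gamma\gamma}=O\},\qquad
\ip{\cH u}{u'}=2\ip{\Lambda(\A u)_{\gamma\alpha}D^{-1}}{(\A u')_{\gamma\alpha}} .
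\end{equation}
In particular, $C$ is a subspace, and $\dist(u,C)$ and $\|(\A u)_{\gamma\gamma}\|$ are equivalent
seminorms. We now assume $C\ne\{0\}$. On $C$ we have $\cH\succ-W\succ O$, and so
\[
\kappa:=\min_{u\in C\setminus\{0\}}\frac{-\ip{Wu}{u}}{\ip{\cH u}{u}}\in(0,1).
\]
Along a run, we put
\[
\nu_k:=\dist(u_k,C),\qquad \eta_k:=\sigma_k\|Z_{k+1}-Z_k\|,\qquad
w_k:=\delta_k+\delta_{k+1}+\eta_k .
\]
The next lemma shows that the primal error can drop sharply only if $\nu_k$ or $\eta_k$ is
comparable to it.

\begin{lemma}\label{lem:step}
Suppose that {\rm(A1)--(A3)} and {\rm(B)} hold and $C\ne\{0\}$. For each $M>0$ there are $r,c>0$
such that every step of a convex run with $\|H_k\|_2\le M$ and $v_k,v_{k+1}\in B(v^*,r)$ satisfies
\begin{gather}
e_{k+1}\le c\,w_k,\qquad \nu_{k+1}\le c\,(\eta_k+\delta_{k+1}^2),\label{eq:s1}\\
\ip{Wu_k+\cH u_{k+1}}{u_{k+1}-u_k}\le c\,w_k(\nu_k+\eta_k+w_k^2),\label{eq:s2}\\
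w_k\le c\,(\delta_{k+1}+\nu_k+\eta_k).\label{eq:s3}
\end{gather}
\end{lemma}

\begin{proof}
Put $S:=X(x_+)+\sigma(Z_+-Z)$. By \eqref{eq:KKT}, we have $S\succeq O$, $Z_+\succeq O$, and
$Z_+S=O$. From \eqref{eq:res} and \eqref{eq:gradplus} we get $\rho(v_+)\le c\|\xi\|+3\eta$.
Proposition~\ref{pro:known}(a) now gives the first inequality in \eqref{eq:s1}.

Note that $\|S-X(x^*)-\A u_+\|=\eta$, and that $w$ is small when $r$ is small. Thus
$S_{\alpha\alpha}$ is close to $D$, and $(Z_+)_{\gamma\gamma}$ is close to $\Lambda$. The blocks of
$Z_+S=O$ give
\begin{gather*}
(Z_+)_{\gamma\alpha}=-(Z_+)_{\gamma\gamma}S_{\gamma\alpha}S_{\alpha\alpha}^{-1},\qquad
(Z_+)_{\alpha\alpha}=-(Z_+)_{\alpha\gamma}S_{\gamma\alpha}S_{\alpha\alpha}^{-1},\\
S_{\gamma\gamma}=S_{\gamma\alpha}S_{\alpha\alpha}^{-1}S_{\alpha\gamma}.
\end{gather*}
The last identity implies $\|(\A u_+)_{\gamma\gamma}\|\le\eta+c(\delta_++\eta)^2$, which proves the
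second inequality in \eqref{eq:s1}. The first two identities and $e_+\le cw$ imply
\begin{gather*}
(Z_+)_{\gamma\alpha}=-\Lambda(\A u_+)_{\gamma\alpha}D^{-1}+\cO(\eta+w^2),\\
(Z_+)_{\alpha\alpha}=\cO(w^2),\qquad (Z_+)_{\gamma\gamma}-\Lambda=\cO(w).
\end{gather*}
Moreover, $\xi=u_+-u$ satisfies $\|\xi\|\le w$ and
$(\A\xi)_{\gamma\gamma}=\cO(\nu+\nu_+)=\cO(\nu+\eta+w^2)$. Summing over the blocks and using
\eqref{eq:CH}, we find
\[
\ip{Z_+-Z^*}{\A\xi}=-\ip{\cH u_+}{\xi}+\cO\big(w(\nu+\eta+w^2)\big).
\]
On the other hand, \eqref{eq:KKT}, $\nabla f(x^*)=\A^*Z^*$, and (A3) give
\[
0\le\ip{H\xi}{\xi}=\ip{Z_+-Z^*}{\A\xi}-\ip{Wu}{\xi}+\cO(w^3).
\]
These two relations prove \eqref{eq:s2}.

The left side of \eqref{eq:s2} is at least $-\ip{Wu}{u}-cw\delta_+$. As $W\prec O$, it follows that
$\delta^2\le cw(\delta_++\nu+\eta+w^2)$. We also have $w^2\le2\delta^2+2w(\delta_++\eta)$. Hence
$w\le c(\delta_++\nu+\eta+w^2)$, and for small $r$ the term $cw^2$ is at most $w/2$. This proves
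\eqref{eq:s3}.
\end{proof}

\begin{theorem}\label{th:gap}
Suppose that {\rm(A1)--(A3)} and {\rm(B)} hold and $C\ne\{0\}$.
\begin{description}
\item[\rm(i)] Every convex run with bounded matrices that converges to $v^*$ satisfies one of the
following:
\begin{gather}
e_k\le\exp(-c\,q^k)\quad\text{for some $c>0$ and all large $k$},\label{eq:fast}\\
\limsup_{k\to\infty}\delta_k^{1/k}\ge\kappa.\label{eq:slow}
\end{gather}
\item[\rm(ii)] For each $M>0$ there is $r>0$ with the following property. If a convex run with
$\|H_k\|_2\le M$ stays in $B(v^*,r)$, converges to $v^*$, and starts in the open cone
\begin{equation}\label{eq:cone}
\dist(x_0-x^*,C)<r\|x_0-x^*\|,\qquad\|Z_0-Z^*\|<\|x_0-x^*\|,
\end{equation}
then it satisfies \eqref{eq:slow}.
\end{description}
\end{theorem}

\begin{proof}
Let $\|H_k\|_2\le M$ and let $r$ be small. In (i) we discard finitely many iterates, so in both
parts the run lies in $B(v^*,r)$. Put $E_k:=\sup_{j\ge k}e_j$. This sequence is nonincreasing and
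tends to zero. Proposition~\ref{pro:known}(a) gives
\begin{equation}\label{eq:eta}
\eta_k\le cE_k^{1+\theta}.
\end{equation}
For $k\ge1$, insert $\nu_k\le c(\eta_{k-1}+\delta_k^2)$ into \eqref{eq:s3} and absorb
$\delta_k^2\le rw_k$ into the left side. This gives $w_k\le c(\delta_{k+1}+\eta_{k-1}+\eta_k)$. By
\eqref{eq:s1}, Lemma~\ref{lem:transfer}, and \eqref{eq:eta}, we get
$e_{k+1}\le c(e_{k+2}+E_{k-1}^{1+\theta})$. Taking suprema and shifting the index, we obtain a
constant $c_0\ge1$ such that
\begin{equation}\label{eq:master}
E_{k+2}\le c_0\,(E_{k+3}+E_k^{1+\theta})\qquad\forall k\ge0 .
\end{equation}
We reduce $r$ so that $16c_0^4r^\theta<1$.

Call an index $k$ \emph{slow} if $E_{k+2}>4c_0^2E_k^{1+\theta}$. If no index is slow, then
\eqref{eq:fast} follows from \eqref{eq:rec2}. Suppose that $k$ is slow. Then \eqref{eq:master} gives
\[
E_{k+3}\ge\frac{E_{k+2}}{2c_0}>2c_0E_k^{1+\theta}\ge2c_0E_{k+1}^{1+\theta}.
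\]
Applying \eqref{eq:master} at $k+1$, we find
\[
E_{k+4}\ge\frac{E_{k+3}}{2c_0}\ge\frac{E_{k+2}}{4c_0^2}>4c_0^2E_{k+2}^{1+\theta}.
\]
Thus $k+2$ is slow as well. By induction,
\begin{equation}\label{eq:linear}
E_{j+1}\ge E_j/(2c_0)>0\qquad\text{for all large }j .
\end{equation}

We next deduce \eqref{eq:slow} from \eqref{eq:linear}. By \eqref{eq:eta}, \eqref{eq:linear}, and
\eqref{eq:s1}, the numbers $\eta_{j-1}$, $\eta_j$, $\nu_j$, and $\nu_{j+1}$ are $o(E_j)$, while
$w_j=\cO(E_j)$. Let $\bar u_j$ be the orthogonal projection of $u_j$ onto $C$. Give $C$ the inner
product $(u,u'):=\ip{\cH u}{u'}$ with norm $|\cdot|$, and define $N\colon C\to C$ by
$(Nu,u')=-\ip{Wu}{u'}$. This operator is self-adjoint, and its eigenvalues lie in $[\kappa,1)$.
Inequality \eqref{eq:s2} becomes $(\bar u_{j+1}-N\bar u_j,\bar u_{j+1}-\bar u_j)\le o(E_j^2)$, that
is,
\[
\big|\bar u_{j+1}-\tfrac12(I+N)\bar u_j\big|^2\le\big|\tfrac12(I-N)\bar u_j\big|^2+o(E_j^2).
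\]
Therefore
\[
|\bar u_{j+1}|\ge\tfrac{1+\kappa}2|\bar u_j|-\tfrac{1-\kappa}2|\bar u_j|-o(E_j)
=\kappa|\bar u_j|-o(E_j).
\]
With $h_j:=\sup_{i\ge j}|\bar u_i|$, this yields $h_{j+1}\ge\kappa h_j-o(E_j)$. Moreover,
\eqref{eq:linear} and \eqref{eq:s1} give
\[
E_j\le2c_0E_{j+1}\le c\sup_{i\ge j}w_i\le c\,h_j+o(E_j).
\]
Hence $h_j>0$ and $E_j=\cO(h_j)$, so that $\liminf_jh_{j+1}/h_j\ge\kappa$. If \eqref{eq:slow} failed,
we would have $h_j=\cO(\tilde\kappa^j)$ for some $\tilde\kappa<\kappa$, a contradiction. This proves
(i).

For (ii), it suffices to show that the index $0$ is slow. By \eqref{eq:cone}, $\nu_0\le rw_0$ and
$0<e_0\le2w_0$. For small $r$, inequality \eqref{eq:s3}, Lemma~\ref{lem:transfer}, and
\eqref{eq:eta} give
\[
w_0\le c(\delta_1+\eta_0)\le c(E_2+E_0^{1+\theta}).
\]
Since also $e_1\le cw_0$, we obtain $E_0\le c(E_2+E_0^{1+\theta})$. After one more reduction of $r$,
this implies $E_2\ge E_0/(2c)>4c_0^2E_0^{1+\theta}$.
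\end{proof}

Part (ii) is the counterpart of the result of \cite{DiJaVo06} for the stabilized method. The
alternative \eqref{eq:fast} is new, and Section~\ref{sec:upper} shows that it does occur.

\subsection{Linear convergence for $\theta>3$}
If $\theta>3$, then \eqref{eq:fast} demands an order above two. We now construct problems on which no
second-order method is that fast. Limits of this kind on the order of iterative methods are classical
\cite{BrWiWo73}, and hiding the solution in nested intervals is a standard device of
information-based complexity \cite{NeYu83}. We prove the version that we need.

Fix a $C^\infty$ function $\varphi\colon\R\to\R$ with $\varphi(t)=t$ for $|t|\le\frac12$ and
$\varphi(t)=0$ for $|t|\ge1$. Choose $\beta\in(0,\frac14]$ such that $2\beta|\varphi''|\le1$ and
$2\beta|\varphi'''|\le1$. Let $\omega=(\omega_0,\omega_1,\dots)$ have independent entries, each
uniform on $[-1,1]$. Define
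\begin{gather*}
r_0:=\tfrac12,\qquad r_{j+1}:=\frac{\beta r_j^2}{(j+2)^2},\qquad
a_0:=0,\qquad a_{j+1}:=a_j+\beta r_j^2\omega_j,\\
I_j:=[a_j-r_j,a_j+r_j],\qquad
\chi_\omega(t):=t^2-2\beta\sum_{j=0}^\infty\omega_jr_j^3\,\varphi\Big(\frac{t-a_j}{r_j}\Big).
\end{gather*}
For $\varepsilon\in(0,1)$, consider the problem
\begin{equation}\label{eq:hard}
\mini_{x=(t,s)\in\R^2}\ \exp(-t^2)-\exp(-s)+\frac\varepsilon2\chi_\omega(t)
\quad\text{subject to}\quad
\begin{bmatrix}1&t\\t&s\end{bmatrix}\succeq O .
\end{equation}

\begin{lemma}\label{lem:family}
For every $\omega$, the limit $t^*:=\lim_ja_j$ satisfies $|t^*-a_j|<r_j/2$ for all $j$. The point
$x^*:=(t^*,(t^*)^2)$ is the unique global solution of \eqref{eq:hard}. It has a multiplier for which
{\rm(A1)--(A3)} and {\rm(B)} hold, $C\ne\{0\}$, and $\kappa\ge1-\varepsilon$.
\end{lemma}

\begin{proof}
Since $\beta r_j^2+r_{j+1}<r_j/2$, the interval $I_{j+1}$ lies in $\{t;\ |t-a_j|<r_j/2\}$. This gives
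the first claim, and in particular $|t^*|<\frac14$. The series for $\chi_\omega$ converges uniformly
together with its first two derivatives. The second and third derivatives of its $j$-th term,
including the factor $2\beta$, are bounded by one and vanish outside
$\{t;\ r_j/2\le|t-a_j|\le r_j\}$. These sets are disjoint. Hence $1\le\chi_\omega''\le3$, and
$\chi_\omega''$ is Lipschitz continuous with constant one. This proves (A3). Furthermore,
\[
\chi_\omega'(t^*)=2t^*-2\beta\sum_j\omega_jr_j^2=0 .
\]
The constraint means $s\ge t^2$. On this set the objective is at least
$\frac\varepsilon2\chi_\omega(t)$, with equality exactly when $s=t^2$. Thus $x^*$ is the unique
global solution.

Put $z:=\exp(-(t^*)^2)\ge\frac{15}{16}$, $p_1:=(1,t^*)^\top$, and $p_2:=(-t^*,1)^\top$. Then
$X(x^*)=p_1p_1^\top$, and $Z^*:=zp_2p_2^\top$ satisfies $\A^*Z^*=(-2zt^*,z)=\nabla f(x^*)$. So $Z^*$
is a strictly complementary multiplier. The set $\mathcal T_{\S^2_+}(X(x^*))\cap(Z^*)^\perp$ is the
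hyperplane $\{U;\ p_2^\top Up_2=0\}$, which does not contain $\A(0,1)$. This proves (A1). The matrix
\[
W=\diag\big((4(t^*)^2-2)z+\tfrac\varepsilon2\chi_\omega''(t^*),\ -z\big)
\]
is negative definite, because its first entry is at most
$-\frac74\cdot\frac{15}{16}+\frac32<0$. Hence (B) holds.

The subspace $C$ is spanned by $u:=(1,2t^*)$. We have $p_2^\top(\A u)p_1=\|p_1\|^2$ and
$X(x^*)^\dagger=p_1p_1^\top/\|p_1\|^4$. It follows that
\[
\ip{\cH u}{u}=2z,\qquad\ip{Wu}{u}=\tfrac\varepsilon2\chi_\omega''(t^*)-2z .
\]
These values give (A2) and $\kappa=1-\varepsilon\chi_\omega''(t^*)/(4z)\ge1-\varepsilon$.
\end{proof}

\begin{theorem}\label{th:collapse}
Fix $\varepsilon\in(0,1)$ and a second-order method, and let $\{v_k\}$ be the sequence that it
generates on \eqref{eq:hard}. For almost every $\omega$, we have $x_k\ne x^*$ for all $k$, and the
following holds. If $\{v_k\}$ converges to $v^*$ and is a convex run with bounded matrices for some
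$\theta>3$, then
\[
\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\ge1-\varepsilon .
\]
\end{theorem}

\begin{proof}
Write $x_k=(t_k,s_k)$. Let $k_j$ be the first index $k\ge-1$ with $t_k\in I_j$, and let $k_j:=\infty$
if there is none. The interval $I_j$ and the restriction of $\chi_\omega$ to the open set
$\R\setminus I_j$ depend only on $\omega_0,\dots,\omega_{j-1}$. By induction on $k$, two values of
$\omega$ that share these entries produce the same points $x_k$ for all $k\le k_j$. Thus $k_j$ and
$t_{k_j}$ are Borel functions of $\omega_0,\dots,\omega_{j-1}$.

Consider the event that $k_j<\infty$ and $t_{k_j}\in I_{j+1}$. It requires
$|t_{k_j}-a_j-\beta r_j^2\omega_j|\le r_{j+1}$. Given $\omega_0,\dots,\omega_{j-1}$, this confines
$\omega_j$ to an interval of length $2/(j+2)^2$. The event therefore has probability at most
$1/(j+2)^2$. The intervals $I_j$ are nested, so the Borel--Cantelli lemma shows that almost surely
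there is $j_0$ with $k_{j+1}\ge k_j+1$ for all $j\ge j_0$, where both sides may be infinite.

For such $\omega$ and every $k\ge0$, we have $k_{j_0+k+2}>k$, that is, $t_k\notin I_{j_0+k+2}$.
Lemma~\ref{lem:family} then gives $\delta_k\ge r_{j_0+k+2}/2$. By the recurrence for $r_j$,
\[
2^{-j}\log\frac1{r_j}=\log2+\sum_{i<j}2^{-i-1}\log\frac{(i+2)^2}{\beta},
\]
and the right side is bounded in $j$. Consequently, there is $c=c(\omega)>0$ such that
\[
\delta_k\ge\exp(-c\,2^k)\qquad\forall k\ge0 .
\]
In particular, $x_k\ne x^*$. If $\theta>3$, then $q>2$, so \eqref{eq:fast} is impossible. The
assertion now follows from Theorem~\ref{th:gap}(i) and Lemma~\ref{lem:family}.
\end{proof}

\begin{remark}\label{rem:countable}
A countable union of null sets is null. Hence, for any countable family of second-order methods,
there is a single problem \eqref{eq:hard} on which the conclusion holds for all of them. The family
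may contain a given rule with all rational parameter values and all rational input points, including
those arbitrarily close to $v^*$.
\end{remark}

\section{Attainment of the order $\sqrt{1+\theta}$ for $\theta\le3$}\label{sec:upper}
We return to the general problem \eqref{NSDP} and drop condition (B). Besides (A1)--(A3), we assume
the following.
\begin{description}
\item[(A4)] $\lambda^*\ne0$.
\end{description}
By Proposition~\ref{pro:known}(b), this is equivalent to $p:=\nabla f(x^*)\ne0$. We do not assume
strict complementarity, constraint nondegeneracy, or the strong SOSC.

The construction keeps a deliberate error in the multiplier, namely
$\lambda_k\approx(1+\tau_k)\lambda^*$. The stabilization term turns this error into a displacement
of $x_{k+1}$ that has size $|\tau_k|^{1+\theta}$ and is transversal to the critical cone. The step
that removes this displacement is then transversal too, and it can be produced by a positive definite
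matrix. The price is a new multiplier error $\tau_{k+2}$ of size $|\tau_k|^{1+\theta}$. Wu, Wang, and
Hu \cite{WuWaHu26} showed for nonlinear programs that the stabilization term can spoil the primal
rate. Here we make it dominate the primal error on purpose.

Let ${\rm P}_\Delta(x,\lambda,H,\sigma)$ be the subproblem with the additional constraint
$\|\xi\|\le\Delta$. It has a global solution, because its feasible set is nonempty and closed and its
objective is coercive on that set.

\begin{algo}[Choice of $v_0$ and $H_k$ in Algorithm~\ref{alg:main}]\label{alg:rule}\leavevmode
\begin{description}
\item[Step 0.] Take $\Gamma\ge1$ and $\bar v=(\bar x,\bar\lambda)$ with $\rho(\bar v)>0$. Set $k:=0$
and
\begin{gather*}
\varepsilon_0:=\Gamma\rho(\bar v),\qquad\tau_{-1}:=\varepsilon_0^{1/(1+\theta)},\qquad
\tau_0:=\Gamma\tau_{-1}^q,\\
v_0:=\big(\bar x+\varepsilon_0\nabla f(\bar x),\ (1+\tau_0)\bar\lambda\big).
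\end{gather*}
\item[Step 1.] Set $\tau_{k+1}:=-\sgn(\tau_{k-1})\,\Gamma|\tau_k|^q$,
$\mu_k:=\lambda_k/(1+\tau_k)$, $W_k:=\nabla^2_{xx}L(x_k,\mu_k)$, and $\sigma_k:=\rho(v_k)^\theta$.
\item[Step 2.] Let $\xi$ be the first component of a global solution of
\[
{\rm P}_{|\tau_k|}\Big(x_k,\ \frac{\lambda_k}{1+\tau_{k+1}},\ W_k,\ (1+\tau_{k+1})\sigma_k\Big).
\]
\item[Step 3.] Set $z:=\tau_{k+1}\nabla f(x_k)+(1+\tau_{k+1})W_k\xi-\xi$ and
$H_k:=I+zz^\top/\ip{z}{\xi}$.
\item[Step 4.] Obtain $v_{k+1}$ from one iteration of Algorithm~\ref{alg:main} with this $H_k$.
Increase $k$ by one and return to Step~1.
\end{description}
\end{algo}

Step~3 is the usual symmetric rank-one update of the identity. Suppose that Step~2 selects the
lexicographically smallest solution, which is a semialgebraic function of the subproblem data, and
that the current point is kept whenever a formula is undefined or $\ip{z}{\xi}\le0$. Then
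Algorithm~\ref{alg:rule} is a second-order method with $x_{-1}=\bar x$.

We first localize the solutions of the auxiliary subproblem. The proof follows
\cite[Lemma~3]{Ya22}. A different comparison point removes the link between $\sigma$ and the
residual.

\begin{lemma}\label{lem:local}
Suppose that {\rm(A1)} and {\rm(A2)} hold, and let $R$ be as in
Proposition~{\rm\ref{pro:known}(d)}. As $(x,\lambda,H,\sigma)\to(x^*,\lambda^*,W,0)$ with $\sigma>0$,
all global solutions $(\xi,\zeta)$ of ${\rm P}_R(x,\lambda,H,\sigma)$ tend to $(0,\lambda^*)$, and
they eventually satisfy \eqref{eq:KKT}.
\end{lemma}

\begin{proof}
Take any sequence of such data and corresponding solutions. The point $(\xi^\circ(x),\lambda)$ from
Proposition~\ref{pro:known}(c) is eventually feasible, and its objective value tends to zero. Hence
\[
\ip{\nabla f(x)}{\xi}+\tfrac12\ip{H\xi}{\xi}+\tfrac\sigma2\|\zeta\|^2\le o(1).
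\]
Since $\|\xi\|\le R$, the quantity $\sigma\|\zeta\|^2$ is bounded, and so $\sigma\zeta\to0$. Every
cluster point $\bar\xi$ of $\xi$ thus satisfies $G(x^*)+G'(x^*)\bar\xi\in\K$ and
$\ip{\nabla f(x^*)}{\bar\xi}+\frac12\ip{W\bar\xi}{\bar\xi}\le0$.
Proposition~\ref{pro:known}(d) gives $\xi\to0$. The ball constraint is therefore eventually
inactive, and \eqref{eq:KKT} holds.

If $\|\zeta\|\to\infty$ along a subsequence, then a cluster point $\pi$ of $\zeta/\|\zeta\|$
satisfies $\pi\in\K^*$, $G'(x^*)^*\pi=0$, and $\ip{\pi}{G(x^*)}=0$. Then $\lambda^*+\pi$ is a second
multiplier, contrary to Proposition~\ref{pro:known}(b). So $\zeta$ is bounded. By \eqref{eq:KKT},
each of its cluster points is a multiplier at $x^*$ and hence equals $\lambda^*$.
\end{proof}

The next lemma measures the displacement caused by the multiplier error.

\begin{lemma}\label{lem:push}
Suppose that {\rm(A1)--(A4)} hold. There are $c_1,c_2,c_3>0$ with the following property. Let
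$(x,\mu)\in\R^n\times\Y$ and $\tau,\tau_+\in\R$ satisfy
\begin{equation}\label{eq:hyp}
0<|\tau|\le c_3,\qquad\hat e+|\tau_+|\le c_3|\tau|,\qquad\hat e^2\le c_3|\tau|^{1+\theta},
\end{equation}
where $\hat e:=\|(x,\mu)-v^*\|$. Put $\lambda:=(1+\tau)\mu$ and $\sigma:=\rho(x,\lambda)^\theta$.
Then $\sigma>0$ and
\begin{equation}\label{eq:size}
\tfrac12\|\lambda^*\|\,|\tau|\le\|(x,\lambda)-v^*\|\le2\|\lambda^*\|\,|\tau| .
\end{equation}
Moreover, every global solution $(\xi,\mu_+)$ of
${\rm P}_R\big(x,\lambda/(1+\tau_+),\nabla^2_{xx}L(x,\mu),(1+\tau_+)\sigma\big)$ satisfies, with
$x_+:=x+\xi$ and $\lambda_+:=(1+\tau_+)\mu_+$,
\begin{gather}
\nabla^2_{xx}L(x,\mu)\xi+\nabla f(x)-G'(x)^*\mu_+=0,\label{eq:aux1}\\
\K\ni S:=G(x)+G'(x)\xi+\sigma(\lambda_+-\lambda)\perp\mu_+\in\K^*,\label{eq:aux2}\\
\|(x_+,\mu_+)-v^*\|\le c_2|\tau|^{1+\theta},\qquad
\sgn(\tau)\ip{p}{x_+-x^*}\ge c_1|\tau|^{1+\theta}.\label{eq:push}
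\end{gather}
\end{lemma}

\begin{proof}
We take $c_3\le\frac12$ sufficiently small. All other constants, including those in $\cO(\cdot)$,
are independent of $c_3$. Since $\lambda-\lambda^*=\tau\lambda^*+(1+\tau)(\mu-\lambda^*)$, the number
$\|(x,\lambda)-v^*\|$ differs from $\|\lambda^*\||\tau|$ by at most $2\hat e\le2c_3|\tau|$. This
proves \eqref{eq:size}. By Proposition~\ref{pro:known}(a), there are $b_1,b_2>0$ such that
\[
b_1|\tau|^\theta\le\sigma\le b_2|\tau|^\theta .
\]
As $c_3\to0$, the data of the subproblem tend uniformly to $(x^*,\lambda^*,W,0)$.
Lemma~\ref{lem:local} therefore gives \eqref{eq:aux1} and \eqref{eq:aux2}, and shows that
$\hat e_+:=\|(x_+,\mu_+)-v^*\|$ is as small as we wish.

We have $\|\xi\|+\|\mu_+-\mu\|\le\hat e+\hat e_+$. By (A3) and \eqref{eq:aux1},
\[
\nabla_xL(x_+,\mu_+)=\big(\nabla^2_{xx}L(x,\mu_+)-\nabla^2_{xx}L(x,\mu)\big)\xi+\cO(\|\xi\|^2)
=\cO(\hat e^2+\hat e_+^2).
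\]
Also $\lambda-\lambda_+=\tau\lambda^*+\cO(|\tau_+|+\hat e+\hat e_+)$, and hence
\begin{equation}\label{eq:GS}
G(x_+)-S=\sigma\tau\lambda^*+\cO\big(c_3\sigma|\tau|+\sigma\hat e_++\hat e^2+\hat e_+^2\big).
\end{equation}
Proposition~\ref{pro:known}(a), \eqref{eq:res}, and \eqref{eq:hyp} now give
$\hat e_+=\cO(|\tau|^{1+\theta}+(\sigma+\hat e_+)\hat e_+)$. Since $\sigma+\hat e_+$ is small, the
first inequality in \eqref{eq:push} follows.

With this bound, the remainder in \eqref{eq:GS} is $\cO((c_3+c_3^\theta)|\tau|^{1+\theta})$, and
$S-G(x^*)=\cO(|\tau|^{1+\theta})$. Complementarity of the pairs $(S,\mu_+)$ and $(G(x^*),\lambda^*)$
yields
\[
0\le\ip{\lambda^*}{S}\le\ip{\lambda^*}{S}+\ip{\mu_+}{G(x^*)}
=\ip{\lambda^*-\mu_+}{S-G(x^*)}=\cO(|\tau|^{2+2\theta}).
\]
Using $p=G'(x^*)^*\lambda^*$, $\ip{\lambda^*}{G(x^*)}=0$, and \eqref{eq:GS}, we conclude that
\[
\ip{p}{x_+-x^*}=\ip{\lambda^*}{G(x_+)}+\cO(\hat e_+^2)
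=\sigma\tau\|\lambda^*\|^2+\cO\big((c_3+c_3^\theta)|\tau|^{1+\theta}\big).
\]
For small $c_3$, the second inequality in \eqref{eq:push} holds with $c_1:=b_1\|\lambda^*\|^2/2$.
\end{proof}

\begin{theorem}\label{th:attain}
Suppose that {\rm(A1)--(A4)} hold and $0<\theta\le3$. For every sufficiently large $\Gamma$ there
are $r,M>0$ with the following property. For each $\bar v\in B(v^*,r)\setminus\{v^*\}$,
Algorithm~{\rm\ref{alg:rule}} is well defined and generates a convex run with
$I\preceq H_k\preceq MI$ for all $k$. This run converges to $v^*$, and both $\{e_k\}$ and
$\{\delta_k\}$ have exact Q-order $\sqrt{1+\theta}$. In particular, the convergence is Q-quadratic
for $\theta=3$.
\end{theorem}

\begin{proof}
Take the constants of Lemma~\ref{lem:push}. Decreasing $c_1$ and increasing $c_2$ if necessary, we
assume $c_1\le\|p\|^2/2$ and $c_2\ge2\|p\|$. With $b$ from Proposition~\ref{pro:known}(a), fix
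\begin{equation}\label{eq:Gamma}
\Gamma\ge\max\Big\{1,\ \frac{4b}{\|p\|},\ 2c_2,\ \frac{c_2^2}{c_3},\
\frac{8c_2^2(\|W\|_2+3)}{c_1}\Big\}.
\end{equation}
Put $\varepsilon_k:=|\tau_{k-1}|^{1+\theta}$, which agrees with Step~0 for $k=0$. Since
$q^2=1+\theta$,
\begin{equation}\label{eq:scales}
|\tau_{k+1}|=\Gamma^{1+q}\varepsilon_k,\qquad
\varepsilon_{k+1}=\Gamma^{1+\theta}\varepsilon_k^q\qquad\forall k\ge0 .
\end{equation}
Because $q>1$, the numbers $|\tau_k|$, $\varepsilon_k$, $|\tau_{k+1}/\tau_k|$, and
$\varepsilon_{k+1}/\varepsilon_k$ tend to zero as $r\to0$, uniformly in $k$ and $\bar v$. Hence one
small radius $r$ serves for all $k$ below. With $\hat e_k:=\|(x_k,\mu_k)-v^*\|$, we prove by
induction that
\begin{equation}\label{eq:inv}
\hat e_k\le c_2\varepsilon_k,\qquad\sgn(\tau_{k-1})\ip{p}{u_k}\ge c_1\varepsilon_k .
\end{equation}

For $k=0$, we have $\mu_0=\bar\lambda$ and
$\|\bar v-v^*\|\le b\varepsilon_0/\Gamma\le\|p\|\varepsilon_0/4$. For small $r$ we also have
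$\|\nabla f(\bar x)-p\|\le\|p\|/4$. Hence $\hat e_0\le2\|p\|\varepsilon_0$ and
$\ip{p}{u_0}\ge\|p\|^2\varepsilon_0/2$, as required.

Assume \eqref{eq:inv} for some $k$. By \eqref{eq:Gamma} and \eqref{eq:scales},
$\hat e_k\le|\tau_{k+1}|$. So the first two conditions in \eqref{eq:hyp} hold with $\tau=\tau_k$ and
$\tau_+=\tau_{k+1}$. The third holds because $q\le2$:
\begin{equation}\label{eq:three}
\hat e_k^2\le c_2^2\varepsilon_k^2\le c_2^2\varepsilon_k^q
\le\frac{c_2^2}{\Gamma}\,\varepsilon_{k+1}\le c_3|\tau_k|^{1+\theta}.
\end{equation}
Let $(\xi,\mu_+)$ be a global solution of the subproblem in Step~2 with the radius $|\tau_k|$
replaced by $R$. By \eqref{eq:push}, $\|u_k+\xi\|\le c_2\varepsilon_{k+1}$. Together with
\eqref{eq:inv}, this gives
\begin{equation}\label{eq:xi}
\frac{c_1\varepsilon_k}{2\|p\|}\le\|\xi\|\le2c_2\varepsilon_k\le|\tau_{k+1}|\le|\tau_k|\le R .
\end{equation}
The radii $R$ and $|\tau_k|$ therefore give the same global solutions, and we may take $(\xi,\mu_+)$
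to be the one selected in Step~2.

Next we estimate $H_k$. We have
$\ip{\nabla f(x_k)}{\xi}=-\ip{p}{u_k}+\cO(\varepsilon_{k+1}+\varepsilon_k^2)$, and the signs of
$\tau_{k+1}$ and $\tau_{k-1}$ are opposite. By \eqref{eq:inv}, \eqref{eq:scales}, \eqref{eq:xi}, and
\eqref{eq:Gamma},
\[
\tau_{k+1}\ip{\nabla f(x_k)}{\xi}\ge\frac{\Gamma c_1}{2}\varepsilon_k^2
\ge\frac{\Gamma c_1}{8c_2^2}\|\xi\|^2\ge(\|W\|_2+3)\|\xi\|^2 .
\]
For small $r$, we have $\|(1+\tau_{k+1})W_k-I\|_2\le\|W\|_2+2$ and $\|\nabla f(x_k)\|\le2\|p\|$. The
vector $z$ of Step~3 thus satisfies
\[
\ip{z}{\xi}\ge\|\xi\|^2>0,\qquad\|z\|\le M_0\|\xi\|,\qquad
M_0:=\frac{4\Gamma^{1+q}\|p\|^2}{c_1}+\|W\|_2+2 .
\]
Hence $H_k$ is well defined, and $I\preceq H_k\preceq MI$ with $M:=1+M_0^2$.

Put $\lambda_+:=(1+\tau_{k+1})\mu_+$. By \eqref{eq:aux1},
\[
H_k\xi+\nabla f(x_k)=\xi+z+\nabla f(x_k)=(1+\tau_{k+1})\big(W_k\xi+\nabla f(x_k)\big)
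=G'(x_k)^*\lambda_+ .
\]
Since $\lambda_+$ is a positive multiple of $\mu_+$, this identity and \eqref{eq:aux2} show that
$(\xi,\lambda_+)$ satisfies \eqref{eq:KKT} for ${\rm P}(x_k,\lambda_k,H_k,\sigma_k)$. That problem
has a unique solution. Therefore $v_{k+1}=(x_k+\xi,\lambda_+)$ and $\mu_{k+1}=\mu_+$, and
\eqref{eq:push} is exactly \eqref{eq:inv} for $k+1$. This completes the induction.

By \eqref{eq:size} and \eqref{eq:inv}, the ratios $e_k/|\tau_k|$ and $\delta_k/\varepsilon_k$ stay
between positive constants. The sequences $\{|\tau_k|\}$ and $\{\varepsilon_k\}$ tend to zero with
exact Q-order $q$, and the theorem follows.
\end{proof}

\begin{remark}
The restriction $\theta\le3$ was used only in \eqref{eq:three}. There it ensures that the
displacement due to stabilization exceeds the Taylor remainders. By Theorem~\ref{th:collapse} and
Remark~\ref{rem:countable}, Theorem~\ref{th:attain} is false for every $\theta>3$, even if
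Algorithm~\ref{alg:rule} is replaced by any other second-order method that depends on $\Gamma$ and
$\bar v$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
The quadratic convergence theorem of \cite{Ya22} cannot be extended to convex subproblems. For
$\theta=1$, the best order that can be guaranteed is $\sqrt2$, and with a fixed bound on the matrices
even this requires a suitable initial point. Raising $\theta$ improves the guaranteed order to
$\sqrt{1+\theta}$, which equals two at $\theta=3$. Beyond this value, second-order methods with
bounded positive semidefinite matrices converge at best linearly in the worst case.

These results concern the full steps and the multiplier update of Algorithm~\ref{alg:main}. They do
not cover line searches or separate multiplier estimates, such as those in \cite{OkYaFu22,YaOk22}.
Theorem~\ref{th:attain} leaves out the case $\lambda^*=0$. The objectives in
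Theorem~\ref{th:collapse} have only the smoothness required by (A3), and we do not know the threshold
for smoother data. It also remains open whether the order $\sqrt{1+\theta}$ can be attained by an
inexpensive update that needs no auxiliary subproblem.

\end{document}
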